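# What Weisfeiler-Leman Misses on Biconnected Outerplanar Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly which biconnected outerplanar graphs the Weisfeiler-Leman (WL) algorithm, and hence message passing graph neural networks (MPNNs), cannot tell apart. The question comes from the cyclic adjacency transform, which separates these graphs by encoding their Hamiltonian cycle and distances along it. We prove that plain WL already determines the sequence of colors on this cycle. It confuses two such graphs precisely when they are branched covers of the same dissected polygon, apart from the edges inside one color class. The largest family of mutually indistinguishable graphs on $n$ nodes has at most $\gamma^n$ members, where $\gamma=1.5762\ldots$ is an explicit algebraic number. This bound is tight up to a polynomial factor for every even $n$. With one virtual node per biconnected component and bridge, the classification extends to all connected outerplanar graphs.

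## 1 Introduction

We study the failures of WL on *blocks*, that is, biconnected outerplanar graphs. Blocks are the ring systems of most pharmaceutical molecules, and WL bounds the expressivity of MPNNs (Morris et al., 2019; Xu et al., 2019). Bause et al. (2025) make WL maximally expressive on outerplanar graphs with their *cyclic adjacency transform* (CAT). Its central step, CAT\*, exposes the Hamiltonian cycle of a block, orients it, and labels each remaining edge with the distance of its ends along the cycle. This repairs every failure without saying what the failures are. Which blocks does WL confuse, how many can it confuse at once, and which ingredient of CAT\* separates them?

An example suggests the answer. Cut a pentagon into a triangle and a quadrilateral, and wrap a decagon twice around it. Branching inside the triangle gives a hexagon with quadrilaterals on two opposite edges. Branching inside the quadrilateral gives an octagon with triangles on two opposite edges. Both graphs look locally like the cut pentagon, so WL cannot distinguish them. We show that this construction, with one modification, accounts for every failure.

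**Main contributions.** We prove that WL determines the colored Hamiltonian cycle of a block (Theorem 1), and we describe every WL equivalence class of blocks (Theorem 2). We find the exact exponential growth rates of the largest class (Theorem 3) and of the number of blocks on which WL fails (Theorem 4). Theorem 5 extends the classification to connected outerplanar graphs with virtual nodes.

## 2 Discussion and Related Work

Arvind et al. (2015) and Kiefer et al. (2015) characterized the graphs that WL distinguishes from *all* other graphs. Their results do not describe WL within a graph class: the 6-cycle fails their condition, yet no other block is equivalent to it.

The closest work is by Coste et al. (2026). They prove that WL distinguishes connected outerplanar graphs whose stable coloring has a class of size one, and that each block of such a graph is colored either injectively or with a mirror symmetry. They also exhibit an indistinguishable pair of blocks, with the same color pattern as our example. For blocks, we remove the assumption on the coloring altogether. The biconnected case of their theorem is the case $s=1$ of Corollary 1. Closing paths and edges into an alternating cycle, one step in our proof of Theorem 1, also occurs in their proof.

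The link between WL and coverings is classical: equivalent connected graphs share a universal cover (Angluin, 1980) and a finite cover (Leighton, 1982). For blocks we find a common *quotient* that respects the drawing. Branched covers of a disc by a disc are the topological form of complex polynomials, and their enumeration by trees and cacti is well known (Goulden & Jackson, 1992; Lando & Zvonkin, 2004). Proposition 1(c) is an instance of that enumeration.

## 3 Preliminaries

Graphs are finite and simple unless stated otherwise. They may have node attributes, which isomorphisms preserve. We do not consider edge attributes.

**Blocks.** A block has $n\ge3$ nodes and a unique Hamiltonian cycle (see Mitchell, 1979). We number the nodes by $\mathbb Z_n$ along this cycle and draw the block as a convex polygon with straight, noncrossing edges. Edges of the Hamiltonian cycle are *sides*, all other edges are *chords*, and *face* means bounded face. Every cycle bounds a convex polygon.

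The *arc* $(v,w)$ is the set $\{v+1,\dots,w-1\}$. An *ear* is a chord together with one of its two arcs, provided that all nodes of that arc have degree two. These are the *inner nodes* of the ear. Every block with a chord has an ear, given by a shortest arc of a chord. Every outerplanar graph has a node of degree at most two, so regular subgraphs of blocks have degree at most two.

**Weisfeiler-Leman.** WL starts from the attributes and repeatedly refines the color of each node by the multiset of its neighbors' colors. Two graphs are *equivalent* if their color multisets agree in every round.

A coloring that refines the attributes is *equitable* if every node of color $a$ has the same number $d(a,b)$ of neighbors of color $b$, for all $a,b$. Its *parameters* are these numbers and the size and attribute of each class. We speak of $a$-nodes and $ab$-edges.

**Lemma 1** (see Ramana et al., 1994). *Two graphs are equivalent if and only if they have equitable colorings with the same parameters. In this case their stable WL colorings have this property.*

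We use the absence of crossings in two ways.

**Observation 1.** *In every nonempty subgraph $J$ of a block, the nodes of some component are consecutive in the cyclic order of $V(J)$.*

*Proof.* Components cannot interleave. Choose one that minimizes the difference between its largest and smallest node in $\{0,\dots,n-1\}$. □

**Observation 2.** *Let $X,Y$ be disjoint node sets of a block, where each node of $X$ has $p$ neighbors in $Y$ and each node of $Y$ has $q$ neighbors in $X$. Let $vw$ be an edge and $I=(v,w)$. Among the edges between $X$ and $Y$, let $e_X$ count those joining $X\cap I$ to $\{v,w\}$, and define $e_Y$ likewise. Then*
$$p\,|X\cap I|-q\,|Y\cap I|=e_X-e_Y.$$

*Proof.* Edges inside $I$ cancel on the left, and every edge leaving $I$ ends in $v$ or $w$. □

## 4 Classifying Outerplanar Graphs up to Weisfeiler-Leman Equivalence

We first show that equivalent blocks can be drawn on the same colored polygon (Section 4.1). We then describe how their chords can differ (Section 4.2), count the possibilities (Section 4.3), and pass to graphs with several blocks (Section 4.4).

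### 4.1 Recovering the Hamiltonian Cycle

The colors of its ends need not reveal whether an edge is a side or a chord. Nevertheless, the chords can be removed in rounds that keep the coloring equitable.

We repeatedly use the following *continuation rule*. In an equitable coloring, the color of a node of degree two and the color of one neighbor determine the color of the other neighbor.

**Theorem 1.** *Let $G$ and $H$ be blocks with equitable colorings that have the same parameters. Then the colorings are also equitable on the two Hamiltonian cycles, with the same parameters. In particular, the two cyclic color sequences agree up to shift and reversal.*

*Proof.* The last statement follows from the first by the continuation rule. For the first we use induction on the number of chords, which is the same in $G$ and $H$. Without chords there is nothing to prove.

Call a pair of colors $a,b$, possibly equal, *uniform* if one of the following holds:

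- no $ab$-edge is a side in either graph;
- in both graphs, every $a$-node and every $b$-node lies on exactly one $ab$-side.

Deleting all $ab$-chords of a uniform pair leaves two blocks with the same Hamiltonian cycles as before. Their colorings remain equitable with equal parameters. It therefore suffices to find an ear of $G$ whose ends have a uniform pair of colors.

**Claim.** *If the colors $a,b$ of the ends of an ear are not uniform, then both ends have degree at least four and exactly one neighbor of degree two.*

Nodes of colors $a$ and $b$ have degree at least three and have a neighbor of degree two. An edge to such a neighbor is a side. If the nodes of either color had two such neighbors, no $ab$-edge would be a side. So they have exactly one.

From an $a$-node, follow the nodes of degree two until a node of larger degree is reached. By the continuation rule, this path has the colors of the ear and ends at a $b$-node. The same holds with $a$ and $b$ exchanged. We call these paths *strands*. They consist of sides and match the $a$-nodes perfectly with the $b$-nodes. Hence the $ab$-edges form a $d$-regular graph with $d\in\{1,2\}$.

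**Case 1: $d=2$.** Suppose the $b$-nodes have degree three. Then each lies on exactly one $ab$-side. There are equally many $a$-nodes, and each lies on at most one $ab$-side, hence on exactly one. So the pair is uniform. The same argument applies to $a$, and thus both degrees are at least four.

**Case 2: $d=1$.** We derive a contradiction. As the pair is not uniform, one of the graphs has an $ab$-side. Its strands and $ab$-edges form disjoint cycles. Let $Z$ be such a cycle containing an $ab$-side, and let $T$ be the set of ends of the $ab$-sides on $Z$.

Let $z\in T$. Both sides at $z$ belong to $Z$, so every further edge $zz'$ is a diagonal of the polygon $Z$. At least one such edge exists. Its end $z'$ has degree at least three and therefore color $a$ or $b$. Since $d=1$, we must have $a\ne b$, and $z'$ has the color of $z$. By equitability, every edge at $z'$ other than its strand edge and its $ab$-edge $z'w$ is monochromatic.

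Suppose $z'w$ is a chord. Then $z'$ has a side that this chord separates from $Z$, and that side is monochromatic. The subgraph induced by the color of $z'$ is then 2-regular, so this side and $z'z$ lie on a monochromatic cycle. That cycle must cross $z'w$ or contain $w$, and both are impossible. Hence $z'\in T$.

The monochromatic diagonals thus form a subgraph on $T$ without isolated nodes. But the colors $a$ and $b$ alternate along $T$, because $Z$ traverses all its $ab$-edges in the same color order. This contradicts Observation 1 and proves the claim.

Now suppose that no ear of $G$ has a uniform pair, and delete the inner nodes of all ears. By the claim, the ends of the ears keep degree at least three. All other remaining nodes keep their degree. The result is a block with a chord, so it has an ear. The inner nodes of this ear have degree two in $G$ as well. It is therefore an ear of $G$ that was not deleted, a contradiction. □

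### 4.2 Describing the Equivalence Classes

We first describe the construction informally. Start with a dissected polygon and wrap a larger polygon around it $m$ times, lifting all chords without crossings. Then, optionally, choose one corner and join its copies by a perfect matching or by disjoint cycles. If the small polygon has a mirror symmetry, the cycles may instead use the copies of two mirrored corners.

**Definition 1.** *A* base *$B$ is a loopless multigraph drawn in a disc, consisting of a boundary cycle on $\mathbb Z_\ell$, $\ell\ge2$, and noncrossing chords. Let $\mu(i,j)$ be the number of edges between $i$ and $j$. An $m$-fold* cover *of $B$ is a block on $\mathbb Z_{\ell m}$ in which every node of residue $i$ modulo $\ell$ has the attribute of $i$ and exactly $\mu(i,j)$ neighbors of residue $j$, for all $i,j$.*

**Definition 2.** *A* blueprint *$(B,m,A,\delta)$ consists of a base, an integer $m\geq1$, a set $A\subseteq\mathbb Z_\ell$, and a number $\delta$, where*
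$$(|A|,\delta)\in\{(0,0),(1,1),(1,2),(2,2)\}.$$
*If $|A|=2$, its elements must be nonadjacent and exchanged by a reflection of $\mathbb Z_\ell$ that preserves $\mu$ and the attributes.*

*A* realization *is a block obtained from an $m$-fold cover of $B$ by adding chords that form a $\delta$-regular graph on the nodes with residue in $A$. We call these nodes and chords* loose.

**Theorem 2.** *All realizations of a blueprint are equivalent. Conversely, for every block $G$ that is not a cycle, there is a blueprint whose realizations are, up to isomorphism, exactly the blocks equivalent to $G$.*

A cycle is equivalent to no other block, by Theorem 1.

*Proof.* Color a realization by residues or, if $|A|=2$, by the orbits of the reflection. This coloring is equitable, and its parameters depend only on the blueprint. Lemma 1 gives the first statement.

For the converse, let $c$ be the stable coloring of $G$. By Theorem 1, every block $H$ equivalent to $G$ can be numbered so that it has the same color sequence $c$. Let $\ell$ be the least period of $c$ and let $m=n/\ell$. As $G$ is not regular, $\ell\ge2$.

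**Colors and residues.** Suppose $c(i)=c(j)$ with $i\not\equiv j \pmod \ell$. If $c(i+1)=c(j+1)$, the continuation rule on the Hamiltonian cycle makes $j-i$ a period, which is impossible. Hence $c(i+1)=c(j-1)$, and the same rule shows that $\rho(x)=i+j-x$ preserves $c$. Two color-preserving reflections differ by a period, so $\rho$ is unique modulo $\ell$. Each color is therefore *single*, occupying one residue, or *double*, occupying two residues exchanged by $\rho$.

**Edges between distinct colors $a,b$.** We show that the parameters determine how many neighbors of each residue a node of $H$ has. If both colors are single, this is immediate.

Suppose both are double, and let $d=d(a,b)=d(b,a)$. Name their residues so that the cyclic order is $a^+,b^+,b^-,a^-$. An edge from residue $a^+$ to $b^-$, or from $a^-$ to $b^+$, has an arc containing one more $b$-node than $a$-nodes. By Observation 2, its $a$-end has at least $d$ further $b$-neighbors in that arc, which is impossible. Hence every $a^+$-node has $d$ neighbors of residue $b^+$ and conversely, and likewise for $a^-$ and $b^-$.

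Suppose $a$ is single and $b$ is double, in cyclic order $a,b^+,b^-$. Let $d=d(b,a)$, so that $d(a,b)=2d$. List the $b$-neighbors of an $a$-node $v$ in cyclic order from $v$ as $w_1,\dots,w_{2d}$. If $w_r$ has residue $b^+$, the arc $(v,w_r)$ contains twice as many $b$-nodes as $a$-nodes. By Observation 2, $w_r$ has exactly $r-1$ neighbors of color $a$ in this arc, so $r\le d$. Thus $v$ has at most $d$ neighbors of residue $b^+$. By symmetry it has at most $d$ of residue $b^-$, and so exactly $d$ of each.

**Edges inside a color $a$.** By Theorem 1, the $aa$-chords form a regular graph whose degree $\delta_a\le2$ is the same in $G$ and $H$. If $a$ is double and $\delta_a=1$, each arc of such a chord contains an even number of $a$-nodes. The chord then joins the two residues of $a$.

Call $a$ *exceptional* in the remaining cases with $\delta_a>0$, that is, if $a$ is single, or if $a$ is double and $\delta_a=2$. An exceptional color has no $aa$-sides. Its components have at least two nodes if it is single and at least three if it is double.

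At most one color is exceptional. Indeed, in the cyclic order of the nodes of two colors, a single color never occurs twice in a row, and a double color never occurs three times in a row. The monochromatic edges of two exceptional colors would thus violate Observation 1.

**The blueprint.** Let $A$ be the set of residues of the exceptional color and $\delta$ its degree, with $A=\emptyset$ and $\delta=0$ if there is none. Delete the edges inside that color. Every node of residue $i$ now has a fixed number $\mu(i,j)$ of neighbors of residue $j$. These numbers are independent of $H$, satisfy $\mu(i,i)=0$, and are invariant under $\rho$ if there is a double color.

Suppose that $\mu(i,j)$ and $\mu(i',j')$ are positive for distinct residues in cyclic order $i,i',j,j'$. The arc from an $i$-node to an adjacent $j$-node contains one more $i'$-node than $j'$-nodes, contradicting Observation 2. So $\mu$ defines a base $B$, and every $H$ equivalent to $G$ realizes $(B,m,A,\delta)$. □

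Theorems 1 and 2 show which part of CAT\* does the work. Marking the sides separates no equivalent blocks. Orienting them does not help either when $|A|\le1$, because the coloring by residues remains equitable on the directed cycles. In these classes only the distance labels separate the blocks.

To make the classification explicit, we show how to generate all covers. We write $|f|$ for the number of edges of a face $f$, and call $f$ a *digon* if $|f|=2$.

**Proposition 1.** *Let $B$ be a base with $F$ faces.*

*(a) Each face $\psi$ of an $m$-fold cover winds some number $k_\psi\geq1$ of times around a face of $B$. Over each face of $B$ these numbers sum to $m$. The cover has $(F-1)m+1$ faces, and $\sum_\psi(k_\psi-1)=m-1$.*

*(b) We have $\sum_f(|f|-2)=\ell-2$. If $B$ has a cover, it has at most one digon, so $F\le\ell-1$.*

*(c) There are at most $\frac1m\binom{Fm}{m-1}$ $m$-fold covers, with equality if $B$ has no digon.*

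*Proof.* (a) Order the edges at each node $v$ by their other end, from $v+1$ to $v-1$. Do the same in $B$, ordering parallel edges by the drawing. Map the $r$-th edge at $v$ to the $r$-th edge at its residue $i$. We check that this is consistent.

Let $vw$ be an edge with $w$ of residue $j$, and let $i,j,j'$ be distinct and in cyclic order. The arc $(v,w)$ contains equally many nodes of residues $i$ and $j'$. By Observation 2, $v$ has no $j'$-neighbor in it. So the residues of the neighbors of $v$ appear in the same order as in $B$.

The arc also contains equally many nodes of residues $i$ and $j$. Hence $v$ and $w$ send equally many $ij$-edges into it, and both select the same parallel edge of $B$.

The map is therefore well defined, and it is bijective and order-preserving at every node. It sends face boundaries around face boundaries, and every corner of $B$ has $m$ preimages. The cover has $m(\ell+F-1)$ edges and $m\ell$ nodes. Euler's formula gives the number of faces, and subtracting it from $Fm$ gives the last identity.

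(b) The identity follows from $\sum_f|f|=\ell+2(F-1)$. Covers are simple, so faces over a digon have $k_\psi\ge2$ and together contribute at least $m/2$ to $\sum(k_\psi-1)$. Two digons would contradict (a).

(c) We *grow* a cover from the side between $-1$ and $0$. At each step, choose by a fixed rule an edge that still lacks a face. Its image in $B$ determines the face $f$ beyond it. Choose $k\ge1$ and attach a polygon winding $k$ times around $f$. Its new edges that lie over chords of $B$ now lack a face.

By (a), every cover arises from exactly one run. If $B$ has no digon, every terminating run yields a dissected polygon whose faces around each node follow those of $B$, and hence a cover.

Record each choice as the word $1^{k-1}0$. Consider the number of symbols that would remain if all later symbols were $0$. It starts at $F$, and each $0$ lowers it by one. Each $1$ raises it by $F-1$, since an additional turn brings one copy of every other face of $B$. The run ends when this number reaches zero. After prefixing a $1$, the records with $m-1$ ones are thus the preorder codes of $F$-ary trees with $m$ inner nodes. These are counted by the stated Fuss–Catalan number. □

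### 4.3 Counting Indistinguishable Blocks

We count blocks up to isomorphism. A small color class forces a small equivalence class.

**Corollary 1.** *Let $G$ be an $n$-node block whose smallest stable color class has size $s$. At most $16^s n^{s-1}$ blocks are equivalent to $G$, and the exponent $s-1$ is optimal for every fixed $s$. No other block is equivalent to $G$ if $s=1$, if $n$ is prime, or if $\gcd(n,2|E(G)|)=1$.*

*Proof.* We may assume that $G$ is not a cycle. The blueprint constructed in Theorem 2 has $m\le s$. By Proposition 1, there are at most $n^{m-1}$ covers. The loose chords are determined by a noncrossing partition of at most $2m$ nodes, and there are at most $16^m$ such partitions.

The number $m$ is a proper divisor of $n$ and divides $2|E(G)|=m(2|E(B)|+\delta|A|)$. Each of the three conditions therefore forces $m=1$. Then there is one cover, and there are too few loose nodes for any loose chord.

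For optimality, take a triangulated $\ell$-gon with distinct attributes. It has $F=\ell-2$ faces and $\Omega(\ell^{s-1})$ $s$-fold covers. At most $s$ of them lie in one isomorphism class. □

Without a small color class, the equivalence classes can be exponentially large. Put $g(u)=u^3/(1-u)$ and define $\gamma>0$ by
$$\gamma^2=\min_{0<u<1}\frac{1+g(u)}{u}=\frac{\sqrt{13+16\sqrt2}-1}{2}.$$
The minimum is attained at $u_0=0.5310\ldots$, where $u_0+1/u_0=1+\sqrt2$. Numerically, $\gamma=1.5762\ldots$.

**Theorem 3.** *Every family of pairwise equivalent $n$-node blocks has at most $\gamma^n$ members. For even $n$, there is such a family with $\Omega(\gamma^n n^{-5/2})$ members and no attributes.*

*Proof.* The upper bound is proved in Appendix A, by generating each realization of a blueprint with probability at least $\gamma^{-n}$.

For the lower bound, let $B$ be a single digon, and take $m=n/2$, $A=\{0\}$ and $\delta=2$. A realization is an $n$-cycle with disjoint polygons inscribed on all its even nodes. Realizations thus correspond to noncrossing partitions of $m$ points with all parts of size at least three.

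Removing the part of the first point shows that their generating function satisfies $M=1+g(zM)$. Hence $W=zM$ satisfies $W=z\Phi(W)$ with $\Phi=1+g$. The series $\Phi$ has nonnegative coefficients, is aperiodic, and satisfies $\Phi(u_0)=u_0\Phi'(u_0)$ inside its disc of convergence. Under these conditions $[z^m]W=\Theta\big(m^{-3/2}(\Phi(u_0)/u_0)^m\big)$ (Flajolet & Sedgewick, 2009, Theorem VI.6). There are therefore $\Theta(\gamma^n n^{-3/2})$ realizations. Isomorphisms preserve the Hamiltonian cycle, so each block occurs at most $2n$ times. □

This family has $|A|=1$, so it remains indistinguishable after CAT\* if the distances are erased. In the worst case, the distances therefore contribute $\log_2\gamma\approx0.66$ bits of information per node.

Failures are nevertheless rare. An $\ell$-gon has $\Theta(\ell^{-3/2}\sigma^\ell)$ dissections, where $\sigma=3+2\sqrt2$ (Flajolet & Noy, 1999). The number of blocks on which WL fails is roughly the square root of the number of all blocks.

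**Theorem 4.** *For even $n$, the number of unattributed $n$-node blocks that are equivalent to a non-isomorphic block is $(1+\sqrt2)^n$ up to polynomial factors.*

*Proof.* Such a block has a blueprint with $m\ge2$. A base with a cover is a dissection with at most one doubled edge, or a single digon. So there are $n^{O(1)}\sigma^{n/m}$ relevant blueprints for each $m$. For $m\le4$, each has polynomially many realizations by the proof of Corollary 1, and $\sigma^{1/2}=1+\sqrt2$. For $m\ge5$, apply Theorem 3 and $\sigma^{1/5}\gamma<2.25$.

Conversely, take any dissection of an $(n/2-3)$-gon and attach a triangle and a quadrilateral to two fixed sides. This base has one double cover branched in that triangle and one branched in that quadrilateral. They are equivalent but have different numbers of triangles. A numbered cover determines its base, and a block has at most $2n$ numberings. This gives $\sigma^{n/2}/n^{O(1)}$ blocks. □

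### 4.4 Extending the Classification to Connected Outerplanar Graphs

WL does not detect biconnectivity (Zhang et al., 2023), and CAT supplies this information through block nodes. We keep only this idea.

The *pieces* of a connected outerplanar graph $G$ are its blocks and bridges. Obtain $G^\square$ by adding, for each piece, a node with a new attribute $\square$ that is adjacent to all nodes of the piece. The new edges form a tree. Its leaves are original nodes, so it has even diameter and a unique center, at which we root it.

The *core* of $G$ is the node or piece at this center. We give each core node a new attribute: the isomorphism type of the rooted graph that hangs from it after deleting the core's edges. The core then determines $G$.

**Theorem 5.** *For connected outerplanar graphs $G$ and $H$, the graphs $G^\square$ and $H^\square$ are equivalent if and only if their cores are equivalent. Hence Theorem 2 describes all failures of WL after this transformation, and the bounds of Theorem 3 continue to hold.*

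*Proof.* Suppose $G^\square$ and $H^\square$ are equivalent. Their stable colorings are equitable on the two trees. A color therefore determines the round in which a node disappears under repeated deletion of leaves. The parent of a node is its only tree neighbor that disappears later, so a color also determines the parent's color and the depth.

Let $z$ be the new node of a piece $D$. Its color determines the class sizes in $D$. For a child $v$ of $z$, the neighbors of $v$ in $D$ are exactly its original neighbors of depth at most that of $v$. If $z$ has a parent, that node is alone in its class in $D$, and its neighbor counts follow by double counting. So the coloring is equitable on $D$, with parameters determined by the color of $z$.

Every noncentral piece has a singleton class. By Corollary 1, applied with colors as attributes, the color of $z$ determines such a piece as a colored graph. For bridges this is trivial. By induction from the leaves, the color of an original node determines the rooted graph below it. The colorings thus refine the attributes of the cores, and the cores are equivalent by Lemma 1.

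Conversely, suppose the cores have equitable colorings with the same parameters. Fix one copy of each hanging graph, including its new nodes. Color every node by the color of its core node and its position in that copy, and give a central $\square$-node its own color. This yields equitable colorings of $G^\square$ and $H^\square$ with the same parameters. □

## 5 Conclusion

We classified the failures of WL on biconnected outerplanar graphs. WL determines the colored Hamiltonian cycle and a dissected polygon that the graph covers once its loose chords are removed. It misses where the cover branches and how the loose chords are placed. With virtual nodes for the pieces, this ambiguity is confined to the central block of a connected outerplanar graph.

Two cases remain open: graphs with edge attributes, and plain WL on outerplanar graphs that are not biconnected. In both, Theorem 3 gives a lower bound on the largest class, but we do not know the exact growth rate.

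## A Proof of the Upper Bound in Theorem 3

Fix a blueprint with $n=\ell m$ that has a realization. By Theorem 2, it suffices to show that it has at most $\gamma^n$ realizations. We randomize the growth procedure of Proposition 1(c), discarding runs that do not produce an object of the required kind.

### A.1 The Case $\delta\le1$

Fix a cover and a loose node $v$. The cover edges at $v$ lead to nodes that are not loose, and they cut the remaining nodes into arcs. The loose nodes of each arc are matched among themselves, except for the partner of $v$. So this partner lies in the only arc with an odd number of loose nodes. The cover therefore determines the face in which each loose node is matched.

A face $\psi$ has at most $k_\psi$ loose nodes. Hence a cover extends to at most $\prod_\psi C_{\lfloor k_\psi/2\rfloor}$ realizations, where $C_r$ is the $r$-th Catalan number. Let
$$h(x)=\sum_{k\ge1}C_{\lfloor k/2\rfloor}x^k=(1+x)\frac{1-\sqrt{1-4x^2}}{2x^2}-1 .$$
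Then $h(8/25)<0.493$ and $h(5/12)-5/12<0.409$.

Set $\theta_f=6/5$ if $f$ is a digon and $\theta_f=25/16$ otherwise. When growing a face over $f$, choose the winding number $k$ with probability
$$C_{\lfloor k/2\rfloor}\,2^{1-k}\,\theta_f^{-k},$$
allowing only $k\ge2$ over a digon. By the two estimates, these probabilities sum to less than one.

By Proposition 1(a), a given cover is produced with probability
$$2^{1-m}\prod_f\theta_f^{-m}\prod_\psi C_{\lfloor k_\psi/2\rfloor}.$$
By Proposition 1(b), $B$ has at most one digon and at most $\ell-2$ other faces. Summing over all covers bounds the number of realizations by
$$\Big(\tfrac{12}{5}\big(\tfrac{25}{16}\big)^{\ell-2}\Big)^m\le\gamma^n,$$
since $12/5<\gamma^2$ and $25/16<\gamma$.

### A.2 The Case $\delta=2$

The loose chords form disjoint cycles on $N=|A|m$ nodes. Each cycle lies in one face of the cover, since a cover edge through its interior would join two loose nodes. Let $\varphi$ be the number of faces at a loose node. If $|A|=2$, the reflection makes this number the same for both residues.

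**The base when $|A|=2$.** We claim that exactly one face of $B$ contains both elements of $A$, and that $F\le\ell-3$.

Suppose an edge $ij$ of $B$ separates the two elements of $A$. Among the nodes with residues in $A\cup\{i,j\}$, loose and other nodes then alternate. The subgraph of loose chords and $ij$-edges contradicts Observation 1. So the elements of $A$ share a face. They are nonadjacent, so this face is unique and has at least four edges.

Suppose $B$ has a digon on $\{i,j\}$. It is unique, so the reflection preserves $\{i,j\}$. The elements of $A$ are nonadjacent and exchanged by the reflection, so $\{i,j\}$ is disjoint from $A$. Each component of the subgraph of loose chords and $ij$-edges is then a cycle using at most two residues. However, any three consecutive nodes of this subgraph have distinct residues, again contradicting Observation 1. Thus $B$ has no digon, and Proposition 1(b) gives $F\le\ell-3$.

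**Stations and groups.** The *stations* of a face $\psi$ of the cover are its loose nodes. If it has none, we give it $k_\psi$ formal stations, one per turn. Let $S$ be the number of stations summed over all faces. Then $S=Fm$ if $|A|=1$, and $S=(F+1)m$ if $|A|=2$. In both cases
$$S-N=(F-1)m,\qquad \varphi N\le S,\qquad S+N\le n. \tag{1}$$

Partition the stations of $\psi$ into *groups*. Each loose cycle lying in $\psi$ is a group, and every other station is a group by itself. This partition is noncrossing.

**The random process.** Fix $u\in(0,1)$ and put $t=\varphi\, g(u)$. A face is entered through an edge with at most one loose end. Except in the first face, this end is *old*. All other loose nodes of the face are *new*. We generate the stations in cyclic order from the entering edge, starting with its loose end if there is one, by the following rules.

1. If a group begins with a new loose node, choose uniformly which of the $\varphi$ faces at that node contains its loose cycle. For an old node, this is already known.
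2. If a group begins with a node whose loose cycle lies in the current face, choose its size $r\ge3$ with probability $u^r/g(u)$. All other groups have size one.
3. After each station, toss a coin that shows heads with probability $t/(1+t)$. On heads, the next station begins a group. On tails, it joins the most recently begun incomplete group. If there is no such group, the face is finished.

The number of stations determines the winding number, so the choices determine the realization. We compute the probability of a given realization with $L$ loose cycles.

Rule 2 is used once per loose cycle, and so is Rule 1. Indeed, if a cycle contains the old node of its face, Rule 1 was used when that node was new. Otherwise it is used at the first node of the cycle. No other node of the cycle triggers it.

There are $S$ coin tosses. The number of heads is the number of groups minus the number of faces, which by (1) is
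$$(S-N+L)-\big((F-1)m+1\big)=L-1 .$$
The probability of the realization is therefore
$$\frac{t^{L-1}}{(1+t)^S}\cdot\frac{u^N}{(\varphi\, g(u))^L}=\frac{u^N}{t\,(1+t)^S}. \tag{2}$$

**Choosing $u$.** We claim that $u$ can be chosen so that
$$1+t\le\gamma\qquad\text{and}\qquad (1+t)^\varphi/u\le\gamma^{\varphi+1}.$$
For $\varphi=1$, take $u=u_0$. Then $t<0.32$, and the second inequality is an equality.

For $\varphi\ge2$, take $u=3/(4\varphi)$. Then $\varphi t=27/(64\varphi-48)\le27/80$, which gives the first inequality. Moreover,
$$\frac{(1+t)^\varphi}{u}\le\frac{4\varphi}{3}\,e^{27/80}<1.87\,\varphi\le\gamma^{\varphi+1}.$$
The last step holds for $\varphi=2$ because $\gamma^3>3.9$, and for larger $\varphi$ by induction because $\gamma>3/2$.

In both cases $t<1$. By (1) and (2), the number of realizations is at most
$$\frac{(1+t)^S}{u^N}=\Big(\frac{(1+t)^\varphi}{u}\Big)^{N}(1+t)^{S-\varphi N}\le\gamma^{S+N}\le\gamma^n. \qquad\square$$
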